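\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{restate}[1]{\par\medskip\noindent{\bf #1.}\ \em}{\par\medskip}

\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\hK}{\hat K}
\newcommand{\sat}{\models}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\hra}{\hookrightarrow}
\newcommand{\HMS}{\mathbf{HMS}}
\newcommand{\KD}{\mathbf{KD45}}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\test}{\mathit{test}}
\newcommand{\mrk}{\mathit{mark}}
\newcommand{\home}{\mathit{home}}
\newcommand{\ok}{\mathit{ok}}
\renewcommand{\phi}{\varphi}

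\title{Which False Beliefs Can Unawareness Explain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which hierarchies of false beliefs can arise in the partitional model of interactive unawareness of Heifetz, Meier, and Schipper (HMS). A belief is taken to be a set of possible states, and it may concern any two-valued property of states, such as the action that an agent takes. With one agent, every hierarchy can arise. With two or more this fails, and we characterize the second-order beliefs that can arise. In general, however, it is undecidable whether the beliefs at a state of a given finite structure can arise from unawareness. For two or more agents, the two-valued logic of HMS frames lies strictly between KD45 and S5, and is undecidable and not finitely axiomatizable. The schemata that are strongly valid in the three-valued logic of Halpern and R\^ego are not even recursively enumerable. Finally, it is undecidable whether an action of a finite two-player game is played in some equilibrium on a finite HMS frame, even if there is a common prior and the players are unaware only of matters that do not affect payoffs.
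\end{abstract}

\section{Introduction}

Unawareness matters in economics largely because of the mistakes that it produces. A buyer who has never thought of a lawsuit overvalues a firm, and also misjudges what the owner thinks it is worth. But mistakes can be modeled without any mention of awareness. We can simply let an agent rule out the actual state, or give it probability 0, as is done in the standard logic of belief, KD45. A model of unawareness must therefore face the question of what it says that the standard model of false belief does not.

Awareness was introduced into epistemic logic by \citet{FH}, who treated it syntactically. In economics, \citet{DLR} showed that standard state spaces cannot accommodate it under natural axioms, and \citet{MR} gave a nonstandard model for one agent. The multi-agent model most used in applications is due to \citet{HMS06} (HMS from now on). It has a lattice of state spaces, one for each vocabulary. An unaware agent considers possible only states of a lower space, one of which is the projection of the actual state. \citet{HR} (HR from now on) translated between this model and that of Fagin and Halpern, and their results have been extended by \citet{BR} and \citet{BS}; see also \citet{HMS08}.

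HR also compared the HMS model with the standard one. They gave it a three-valued logic, which becomes S5 when all formulas are required to be defined, and concluded that the third truth value is what separates the two models. The behavioral test of \citet{Sch}, by which an agent is unaware of an event if both it and its negation are null, likewise relies on a gap between an event and its negation. \citet{HMS13} observed that forgetting the lattice turns their probabilistic structures into standard type spaces with zero probabilities, and that this cannot always be undone on a given state space. As far as we know, it has not been determined which \emph{hierarchies} of beliefs can be obtained in this way, when the state space may be chosen freely.

The question has content because the things that agents have beliefs about in applications need not be HMS events. An event keeps its truth value under projection, so long as it is defined at all. But the action that a player takes, or the price that she will accept, is defined at every state, and may well change when the state is projected to a space where she is aware of less. That is how one player comes to be wrong about another. We thus consider arbitrary two-valued properties of states, which we call \emph{observables}. We say that a hierarchy of beliefs about observables is \emph{explainable} if it occurs at some state of some HMS frame.

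With one agent, every hierarchy is explainable. With two, this is no longer so. For example, it cannot be that Ann is sure that Bob is sure that the price is high, while Bob is sure that Ann is sure that it is not. Thus, \emph{interactive} unawareness imposes restrictions that can be stated without a third truth value. We describe these restrictions exactly for beliefs up to the second order. Our main results show that, for two or more agents, no effective description is possible in general.
\begin{itemize}
\item It is undecidable whether the hierarchy at a state of a given finite belief structure is explainable (Theorem~\ref{thm:explain}).
\item The two-valued logic of HMS frames is undecidable, already for formulas of a fixed depth, and is not finitely axiomatizable (Theorem~\ref{thm:logic}). The schemata all of whose instances are strongly valid in HR's logic are not recursively enumerable (Theorem~\ref{thm:schematic}).
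\item It is undecidable whether an action of a finite two-player game is played in some equilibrium on a finite HMS frame, with or without a common prior (Theorem~\ref{thm:game}). This holds although the game is the same in every space.
\end{itemize}
Throughout, HMS frames satisfy all of HMS's conditions, and the lattice is not fixed in advance. The first two results concern what agents consider possible, not numerical probabilities, and the number of observables is not bounded. The third uses expected utility, and games with ties in their payoffs.

The source of the complexity is that awareness levels are combined by taking meets, so the order in which they are combined is forgotten. This lets an HMS frame imitate a product of several frames. For products of three modal logics, undecidability goes back to \citet{Mad}, and \citet{HHK} proved results of the same form as Theorems~\ref{thm:explain} and~\ref{thm:logic}. Our free frames resemble the trees of \citet{Munn}, and the grid in the proof of Theorem~\ref{thm:game} is similar to the one that \citet{Cal} found in the free inverse monoid. Schematic validity has been studied for announcement logic by \citet{HHI}, and \citet{AK} recently used periodic tilings to show that it is undecidable for inquisitive logic. We use none of these results; our reductions are directly from tiling problems.

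Section~\ref{sec:back} reviews the standard model and the HMS model. Section~\ref{sec:compare} compares the hierarchies that they generate, Section~\ref{sec:valid} deals with validity, and Section~\ref{sec:games} with games. Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{The standard model of belief}

Fix agents $1,\ldots,n$ and a countably infinite set of observables. The language $\Lang_n$ is built from the observables and $\top$ using $\neg$, $\land$, and $K_1,\ldots,K_n$. We read $K_i\phi$ as ``$i$ is sure that $\phi$'', and write $\hK_i$ for $\neg K_i\neg$. The \emph{depth} of a formula is the depth of nesting of the $K_i$.

A \emph{belief frame} is a tuple $(U,\K_1,\ldots,\K_n)$, where each $\K_i$ maps $U$ to nonempty subsets of $U$, and $v\in\K_i(u)$ implies $\K_i(v)=\K_i(u)$. It is a \emph{partition frame} if also $u\in\K_i(u)$ for all $i$ and $u$. A \emph{belief structure} over a set $Q$ of observables is a belief frame with a \emph{labeling} $\lambda:U\to 2^Q$. We call it \emph{finite} if $U$ and $Q$ are. Truth is two-valued: $q$ holds at $u$ if $q\in\lambda(u)$, the connectives are classical, and $K_i\phi$ holds at $u$ if $\phi$ holds throughout $\K_i(u)$. A formula is \emph{valid} in a frame if it holds at every state under every labeling, and \emph{satisfiable} in it if its negation is not valid. $\KD_n$ and $\Sfive_n$ are the sets of formulas valid in all belief frames and in all partition frames, respectively.

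A \emph{morphism} of frames is a map $h$ with $h(\K_i(u))=\K_i(h(u))$ for all $i$ and $u$. If the target is labeled by $\lambda$ and the source by $\lambda\circ h$, then $u$ and $h(u)$ satisfy the same formulas. So a formula valid in a frame is valid in its image. Two states are \emph{bisimilar} if they are related by a relation under which related states $u,u'$ have the same label and, for each $i$, every member of $\K_i(u)$ is related to a member of $\K_i(u')$ and conversely. The map that identifies bisimilar states of a belief structure is a label-preserving morphism onto a belief structure. See \citet{BdRV} for these facts.

\subsection{The HMS model}

An \emph{HMS frame} has a lattice $(\Delta,\preceq)$, disjoint nonempty spaces $S_\alpha$ for $\alpha\in\Delta$, and surjections $\rho_{\beta,\alpha}:S_\beta\to S_\alpha$ for $\alpha\preceq\beta$, where $\rho_{\alpha,\alpha}$ is the identity and $\rho_{\beta,\alpha}\circ\rho_{\gamma,\beta}=\rho_{\gamma,\alpha}$. Let $\Sigma$ be the union of the spaces. If $s\in S_\beta$, we call $\ell(s)=\beta$ the \emph{level} of $s$, and for any $\alpha\in\Delta$ we put
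\[ s|\alpha=\rho_{\beta,\,\alpha\land\beta}(s). \]
Thus $(s|\alpha)|\gamma=s|(\alpha\land\gamma)$. For $B\subseteq S_\beta$, let $B|\alpha=\{s|\alpha:s\in B\}$ and $B^\uparrow=\{s:\beta\preceq\ell(s),\ s|\beta\in B\}$. The frame also has correspondences $\K_i:\Sigma\to2^\Sigma$, subject to five conditions.
\begin{enumerate}
\item \emph{Confinedness}: $\K_i(s)\subseteq S_\beta$ for some $\beta\preceq\ell(s)$.
\item \emph{Generalized reflexivity}: $s\in\K_i(s)^\uparrow$.
\item \emph{Stationarity}: $t\in\K_i(s)$ implies $\K_i(t)=\K_i(s)$.
\item \emph{Projections preserve knowledge}: if $\K_i(s)\subseteq S_\beta$ and $\alpha\preceq\beta$, then $\K_i(s|\alpha)=\K_i(s)|\alpha$.
\item \emph{Projections preserve ignorance}: $\K_i(s)^\uparrow\subseteq\K_i(s|\alpha)^\uparrow$.
\end{enumerate}
By the first two conditions, $\K_i(s)$ is nonempty and lies in a single space. We write $\ell_i(s)$ for the level of that space, which is $i$'s level of awareness at $s$. Generalized reflexivity says that $s|\ell_i(s)\in\K_i(s)$: the agent does not rule out the truth, as far as she can describe it. This is the sense in which all her mistakes are due to unawareness. Without it, every belief frame would be an HMS frame with one space.

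An HMS frame is \emph{finite} if $\Sigma$ is. Every HMS frame gives a belief frame $(\Sigma,\K_1,\ldots,\K_n)$, so the notions of the previous subsection apply to it. Let $\HMS_n$ be the set of formulas of $\Lang_n$ valid in all HMS frames.

\section{A Comparison of Unawareness and False Belief}\label{sec:compare}

A state of a belief structure over $Q$ is \emph{explainable} if some state of some labeled HMS frame satisfies the same formulas over $Q$. It is \emph{finitely explainable} if the HMS frame can be taken to be finite.

We first put HMS frames in a convenient form. In a partition frame with set of worlds $W$, write $c_i(w)$ for the \emph{cell} of agent $i$ that contains $w$. We regard cells of different agents as distinct, even if they contain the same worlds. Given a lattice $\Delta$ and a level $a(c)\in\Delta$ for each cell $c$, the \emph{product frame} $W\times\Delta$ has spaces $S_\alpha=W\times\{\alpha\}$, projections that leave the world unchanged, and
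\[ \K_i(w,\alpha)=c_i(w)\times\{\alpha\land a(c_i(w))\}. \]
The five conditions are immediate. This is the construction of HR's Theorem 3.2(b), and is essentially the Kripke lattice of \citet{BR}.

The \emph{free frame} over $W$ is the product frame in which the levels are the sets $X$ of cells, ordered by reverse inclusion, and $a(c)=\{c\}$. Thus
\[ \K_i(w,X)=c_i(w)\times\{X\cup\{c_i(w)\}\}. \]
Intuitively, each cell has its own concept, of which its owner is unaware, and $X$ lists the concepts that are missing from the vocabulary.

\begin{proposition}\label{pro:normal}
Let $F$ be an HMS frame.
\begin{itemize}
\item[(a)] For each $\alpha$, the map $s\mapsto s|\alpha$ is a morphism from $F$ to itself.
\item[(b)] There is a morphism onto $F$ from a product frame with the same lattice.
\item[(c)] For each labeling of $F$ and state $s$, there is a labeled free frame with a state $(w,\emptyset)$ that satisfies the same formulas as $s$. It can be taken to be finite if $F$ is.
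\end{itemize}
\end{proposition}

Parts (a) and (b) are variants of facts used in the translations of HR and of Belardinelli and Rendsvig. Part (a) shows why the usual logics do not see the phenomena studied here. If no observable changes its truth value under projection, then no formula does, and by generalized reflexivity no belief is false. Part (c) says what is special about the false beliefs that unawareness produces. Follow a chain of the form ``$i$ considers it possible that $j$ considers it possible that \ldots''. What is true at its end depends only on the last world and on the \emph{set} of cells passed through. It does not depend on their order. With one agent this is no restriction.

\begin{proposition}\label{pro:one}
If $n=1$, every state of every belief structure is explainable, by a frame with two spaces. Hence $\HMS_1=\KD_1$.
\end{proposition}

With more agents it is a restriction. The states $s|\ell_i(s)\in\K_i(s)$ and $s|\ell_j(s)\in\K_j(s)$ have the common projection $s|(\ell_i(s)\land\ell_j(s))$. By Proposition~\ref{pro:normal}(a), $j$ considers it possible at the first state, and $i$ at the second. So the following axiom is valid in HMS frames:
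\begin{description}
\item[{\rm Cross.}] $K_iK_j\phi\rimp\neg K_jK_i\neg\phi$.
\end{description}
Cross is not in $\KD_n$ if $n\ge2$. Take five states $t,t_1,t_2,u_1,u_2$ with $\K_1(t)=\{t_1\}$, $\K_2(t)=\{t_2\}$, $\K_2(t_1)=\{u_1\}$, $\K_1(t_2)=\{u_2\}$, and $\K_i(v)=\{v\}$ in all other cases. If $q$ is true only at $u_1$, then $K_1K_2q\land K_2K_1\neg q$ holds at $t$. Partition frames are HMS frames with one space, and $K_1q\rimp q$ fails in HMS frames. It follows that
\[ \KD_n\subsetneq\HMS_n\subsetneq\Sfive_n\qquad(n\ge2). \]
Up to the second order, the observation behind Cross is the whole story.

\begin{proposition}\label{pro:two}
Let $t$ be a state of a finite belief structure. Some state of a labeled HMS frame agrees with $t$ on all formulas of depth at most $2$ iff there are states $t_i\in\K_i(t)$, $i=1,\ldots,n$, such that $\lambda(\K_j(t_i))\cap\lambda(\K_i(t_j))\ne\emptyset$ for all $i\neq j$.
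\end{proposition}

One might hope for a similar condition at each order. The next theorem rules out any effective test for the hierarchy as a whole, and Theorem~\ref{thm:logic}(a) shows that the difficulty appears at a fixed finite order.

\begin{theorem}\label{thm:explain}
Let $n\ge2$.
\begin{itemize}
\item[(a)] It is undecidable whether a given state of a given finite belief structure is explainable.
\item[(b)] It is undecidable whether it is finitely explainable.
\item[(c)] Some state of some finite belief structure is explainable, but only by frames with infinitely many spaces.
\end{itemize}
\end{theorem}

Here is the idea. Suppose that agent 1 is uncertain about what agent 2 is aware of. From 1's cell we can step into one of 2's cells and come back. We are then in the same cell of agent 1, but at a lower level. After several such excursions the level records the set of cells that were visited, so an observable acts as a relation among those cells, and the modal operators act as quantifiers over them. The main obstacle is that a labeling is arbitrary at each level. Nothing seems to force it to treat a cell in the same way when the cell is reached in two different orders. We get around this by attaching to each cell a mark that can be detected at all the relevant levels.

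\section{Validity}\label{sec:valid}

A set of formulas is \emph{finitely axiomatizable} if it is the closure of a finite set, the propositional tautologies, and the axioms $K_i(q\rimp r)\rimp(K_iq\rimp K_ir)$ under modus ponens, uniform substitution, and the rules ``from $\phi$ infer $K_i\phi$''. Both $\KD_n$ and $\Sfive_n$ are finitely axiomatizable and decidable.

\begin{theorem}\label{thm:logic}
Let $n\ge2$.
\begin{itemize}
\item[(a)] $\HMS_n$ is r.e.-complete, even when restricted to formulas of depth at most $14$ that mention two agents.
\item[(b)] $\HMS_n$ is not finitely axiomatizable.
\item[(c)] The set of formulas valid in all finite HMS frames is co-r.e.-complete.
\end{itemize}
\end{theorem}

We now relate this to the three-valued logic of HR. Let $\Phi$ be a countably infinite set of primitive propositions. An \emph{HMS structure} is an HMS frame with lattice $2^\Phi$, together with values $\pi(s,p)\in\{0,\frac12,1\}$. We require that $\pi(s,p)\ne\frac12$ iff $p\in\ell(s)$, and that $\pi(s|\Psi,p)=\pi(s,p)$ if $p\in\Psi$. Formulas are built from $\Phi$ and $\top$ using $\neg$, $\land$, $K_i$, and an implication $\hra$. A negation or conjunction has value $\frac12$ if one of its arguments does, and is otherwise classical. The formula $\phi\hra\psi$ has value 1 if $\phi$ has value $\frac12$, and otherwise has the value of $\neg(\phi\land\neg\psi)$. The formula $K_i\phi$ has value $\frac12$ at $s$ if $\phi$ does; otherwise it has value 1 if $\phi$ has value 1 throughout $\K_i(s)$, and value 0 if not. A formula is \emph{strongly valid} if it has value 1 at every state of every HMS structure.

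The formulas $\neg(\phi\hra\neg\top)$ and $(\phi\hra\neg\top)\land(\neg\phi\hra\neg\top)$ are abbreviated $\phi=1$ and $\phi=\frac12$. They never have value $\frac12$, and they say what their names suggest.

As HR point out, $K_ip\hra p$ is strongly valid, while its instance $K_i(p=\frac12)\hra(p=\frac12)$ is not. Accordingly, two of their axioms refer to the syntactic form of the formulas involved. Call a formula \emph{schematically valid} if all its substitution instances are strongly valid. These are the laws that hold regardless of what is being reasoned about.

\begin{theorem}\label{thm:schematic}
If $n\ge2$, the set of schematically valid formulas is co-r.e.-hard, and so is not recursively enumerable.
\end{theorem}

There is no conflict with HR's observation that requiring all formulas to be defined yields S5. That requirement confines attention to a single space. If we keep the lattice and restrict attention to two-valued statements, we get a logic that is quite different from both S5 and KD45.

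\section{Games}\label{sec:games}

Let $G$ be a finite two-player game with action sets $A_1,A_2$ and rational payoffs. A \emph{belief system} on a finite HMS frame gives each player $i$, at each state $s$, a probability $\mu_i(s)$ whose support is exactly $\K_i(s)$. We require that $\mu_i(s)$ depend only on $\K_i(s)$, and that $\mu_i(s|\alpha)$ be the image of $\mu_i(s)$ under $t\mapsto t|\alpha$. The system has a \emph{common prior} if there are strictly positive probabilities $P_\alpha$ on the spaces $S_\alpha$, carried to one another by the projections, with $\mu_i(s)=P_{\ell_i(s)}(\,\cdot\mid\K_i(s))$.

An \emph{equilibrium} is a pair of maps $\sigma_i:\Sigma\to A_i$ such that $\sigma_i(s)$ depends only on $\K_i(s)$, and is a best response to the distribution of the other player's action under $\mu_i(s)$. This is equilibrium in a Bayesian game with unawareness \citep{MS}, in the special case where actions and payoffs are the same at all states. As in \citet{Aum}, any randomization is part of the state. An action of player $i$ is \emph{playable} if it is $\sigma_i(s)$ for some finite HMS frame, belief system, equilibrium, and state $s$.

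With one space and a common prior, the actions that can be played are those used in correlated equilibria \citep{Aum}. If arbitrary false beliefs are allowed, they are the rationalizable actions \citep{BD}. Both sets can be computed in polynomial time by linear programming. The playable actions lie between them.

\begin{theorem}\label{thm:game}
It is undecidable whether a given action of a given finite two-player game is playable. It is also undecidable whether it is playable with a common prior. In neither case is the number of spaces needed to play a playable action bounded by a computable function of the game.
\end{theorem}

For correlated equilibrium, one state for each action profile is enough. The last part of the theorem says that no revelation principle of this kind holds under unawareness.

\section{Conclusion}\label{sec:conc}

We have compared unawareness and false belief by the hierarchies of beliefs that they generate about two-valued observables. For one agent the two cannot be told apart. For two or more they can, but no algorithm and no finite list of axioms says exactly when.

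Several questions remain. We do not know the least depth at which $\HMS_n$ becomes undecidable, or what happens if awareness levels are required to be linearly ordered. Theorem~\ref{thm:explain} concerns the supports of beliefs; we do not know whether it remains true if exact probabilities have to be matched as well. Finally, the games in the proof of Theorem~\ref{thm:game} are not generic, and it would be of interest to characterize the playable actions of generic games.

\appendix

\section{Product Frames and Free Frames}

\begin{proof}[Proof of Proposition~\ref{pro:normal}]
(a) We must show that $\K_i(s|\alpha)=\K_i(s)|\alpha$. Let $\beta=\ell_i(s)$, $s'=s|\alpha$, $\gamma=\ell_i(s')$, and $s''=s|(\alpha\land\beta)=s'|\beta$. Since projections preserve knowledge,
\[ \K_i(s'')=\K_i(s)|(\alpha\land\beta)=\K_i(s)|\alpha, \]
and this set lies in $S_{\alpha\land\beta}$. Confinedness gives $\gamma\preceq\alpha$. Since projections preserve ignorance, $\K_i(s)\subseteq\K_i(s')^\uparrow$ and $\K_i(s')\subseteq\K_i(s'')^\uparrow$, so $\gamma\preceq\beta$ and $\alpha\land\beta\preceq\gamma$. Thus $\gamma=\alpha\land\beta$ and $s''=s'|\gamma$. Preservation of knowledge at $s'$ now gives $\K_i(s'')=\K_i(s')|\gamma=\K_i(s')$.

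(b) Let $W=\Sigma$, let $c_i(s)=\{t:\K_i(t)=\K_i(s)\}$, and let $a(c_i(s))=\ell_i(s)$. Define $h(s,\alpha)=s|\alpha$, which is onto. If $t\in c_i(s)$, then $t|\ell_i(s)\in\K_i(s)$ by generalized reflexivity. Conversely, by stationarity, each $t\in\K_i(s)$ lies in $c_i(s)$, and it equals $t|\ell_i(s)$. Hence, using (a),
\[ h(\K_i(s,\alpha))=\{t|(\ell_i(s)\land\alpha):t\in c_i(s)\}=\K_i(s)|\alpha=\K_i(h(s,\alpha)). \]

(c) By (b) we may assume that $F=W\times\Delta$ and $s=(w,\alpha)$; the set $W$ constructed in (b) is finite if $F$ is. In the free frame over $W$, the states $(v,X)$ with $X$ finite form a set closed under the $\K_i$. On this set, $(v,X)\mapsto(v,\alpha\land\bigwedge_{c\in X}a(c))$ is a morphism that sends $(w,\emptyset)$ to $s$. Pull the labeling back along it, and label the remaining states arbitrarily.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:one}]
Given a state $t$, let $W=\K_1(t)$ form a single cell $c$. Let $\Delta=\{0,1\}$ and $a(c)=0$. Label $(w,0)$ by $\lambda(w)$ and $(w,1)$ by $\lambda(t)$. The map that sends $(w,0)$ to $w$ and $(w,1)$ to $t$ is a label-preserving morphism.
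\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:two}]
Suppose that $s$ agrees with $t$ up to depth 2, and let $s_i=s|\ell_i(s)\in\K_i(s)$. As $Q$ is finite, the formulas of depth at most 1 true at $s_i$ follow from a single such formula $\chi_i$. Since $\hK_i\chi_i$ holds at $t$, some $t_i\in\K_i(t)$ agrees with $s_i$ up to depth 1. The state $s|(\ell_i(s)\land\ell_j(s))$ lies in both $\K_j(s_i)$ and $\K_i(s_j)$. So its label lies in both $\lambda(\K_j(t_i))$ and $\lambda(\K_i(t_j))$.

For the converse, let $Z$ be a set with more elements than the given structure has states. Let $W=Z^n$, where the cells of agent $i$ are the lines in direction $i$. Two distinct cells share at most one world. Fix $o\in W$, write $c_i$ for $c_i(o)$, and choose surjections $g_i:c_i\to\K_i(t)$ with $g_i(o)=t_i$. In the free frame over $W$, label $(o,\emptyset)$ by $\lambda(t)$, and label $(v,\{c_i\})$ by $\lambda(g_i(v))$ for $v\in c_i$.

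For $v\in c_i$ and $j\ne i$, we want the labels that occur in
\[ \K_j(v,\{c_i\})=c_j(v)\times\{\{c_i,c_j(v)\}\} \]
to be exactly those in $\lambda(\K_j(g_i(v)))$. These sets of states are pairwise disjoint, except that $\K_j(o,\{c_i\})$ and $\K_i(o,\{c_j\})$ share the state $(o,\{c_i,c_j\})$. Give that state a label in $\lambda(\K_j(t_i))\cap\lambda(\K_i(t_j))$. Each set has enough other states to receive all the required labels. Label all remaining states arbitrarily.

The labels in $\K_i(v,\{c_i\})$ are those in $\lambda(\K_i(t))=\lambda(\K_i(g_i(v)))$. So $(v,\{c_i\})$ agrees with $g_i(v)$ up to depth 1, and hence $(o,\emptyset)$ agrees with $t$ up to depth 2.
\end{proof}

A satisfiable formula may require an infinite HMS frame. The next lemma shows that, even so, it holds in a small belief structure that is the image of one.

\begin{lemma}\label{lem:small}
There is a computable function $g$ with the following property. If $\phi$ is satisfiable in an HMS frame $F$, then $\phi$ holds at some state of a belief structure over the observables of $\phi$ that has at most $g(\phi)$ states and whose frame is the image of an HMS frame $F'$ under a morphism. If $F$ is finite, $F'$ can be taken to be finite.
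\end{lemma}

\begin{proof}
Let $Q$ be the set of observables of $\phi$ and let $d$ be its depth. By Proposition~\ref{pro:normal}(c), $\phi$ holds at a state $(w_0,\emptyset)$ of a free frame $F'$ under some labeling $\lambda$ over $Q$, and $F'$ is finite if $F$ is. Each step along a $\K_i$ adds at most one cell to $X$. So we may reset $\lambda(w,X)$ to $\emptyset$ whenever $|X|>d$. All these states are then bisimilar.

It suffices to bound the number of bisimilarity classes, since we can then take the quotient. For $k\le d$, let $m_k$ be the number of classes that contain a state $(w,X)$ with $|X|=k$, and let $m_{d+1}=1$. We bound $m_k$ in terms of $m_{k+1}$.

For each $X$ of size $k$, fix a numbering of its cells by $1,\ldots,k$. The \emph{profile} of $(w,X)$ consists of $\lambda(w,X)$ and one entry for each agent $i$. If $c_i(w)\in X$, the entry is the number of $c_i(w)$. Otherwise it is the set of classes of the states in $\K_i(w,X)$, whose second components have size $k+1$. There are at most $r=2^{|Q|}(k+2^{m_{k+1}})^n$ profiles.

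Relate $(w,X)$ to $(w',X')$ if they have the same profile, and the same set of profiles occurs in $W\times\{X\}$ as in $W\times\{X'\}$. We claim that related states are bisimilar. They have the same label. If the entry for $i$ is a set of classes, then $\K_i(w,X)$ and $\K_i(w',X')$ match up to bisimilarity. If it is a number $j$, then $\K_i(w,X)$ consists of exactly those states of $W\times\{X\}$ whose entry for $i$ is $j$, and likewise for $\K_i(w',X')$. So each member of either set is related to a member of the other. The union of our relation with bisimilarity is therefore a bisimulation, and $m_k\le r2^r$.
\end{proof}

\section{Encoding Tilings}

A \emph{tile system} $\T=(T,H,V)$ consists of a finite set $T$ and relations $H,V\subseteq T\times T$. A \emph{tiling} of $\Nat^2$, or of a rectangle, is a map $f$ into $T$ with $(f(x,y),f(x+1,y))\in H$ and $(f(x,y),f(x,y+1))\in V$ wherever these are defined. A tiling of $\Nat^2$ is \emph{periodic} if, for some $m\ge1$, we always have $f(x+m,y)=f(x,y+m)=f(x,y)$.

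\begin{fact}[\citealp{Ber,GK}; see \citealp{BGG}]\label{fact:tile}
The set of tile systems that have no tiling of $\Nat^2$ is r.e.-complete, and so is the set of those that have a periodic tiling. Some tile system has a tiling of $\Nat^2$ but no periodic one.
\end{fact}

We use four \emph{sorts}: 1 and 2 for even and odd columns, and 3 and 4 for even and odd rows. Put $\bar1=2$, $\bar2=1$, $\bar3=4$, and $\bar4=3$. The observables are $b_k$ and $e_k$ for each sort $k$, and $q_{\tau,k,l}$ for $\tau\in T$, $k\in\{1,2\}$, and $l\in\{3,4\}$. Intuitively, $b_k$ is the mark of sort $k$; $e_k$ says that the element of sort $\bar k$ that has been visited is the successor of the element of sort $k$; and $q_{\tau,k,l}$ says that the column of sort $k$ meets the row of sort $l$ in the tile $\tau$. Define
\begin{align*}
\mrk_k&=\hK_2(K_1K_2)^6\,b_k,\\
\test_k&=\hK_2\hK_1b_k,\\
\home&=\hK_1\test_1\land\hK_1\test_2,\\
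[k]\psi&=K_1\bigl(\test_k\rimp K_2(\home\rimp\psi)\bigr),\\
\langle k\rangle\psi&=\hK_1\Bigl(\bigwedge_{l\ne k}\neg\test_l\land K_2(\home\rimp\psi)\Bigr).
\end{align*}
Let $\ok$ be the conjunction, over $k\in\{1,2\}$ and $l\in\{3,4\}$, of the formulas
\begin{align*}
&\neg(e_k\land q_{\tau,k,l}\land q_{\tau',\bar k,l})\quad\text{for }(\tau,\tau')\notin H,\\
&\neg(e_l\land q_{\tau,k,l}\land q_{\tau',k,\bar l})\quad\text{for }(\tau,\tau')\notin V.
\end{align*}
Let $\theta_\T$ be the conjunction of the following formulas, where (2) and (3) are included for all $k\in\{1,2\}$ and $l\in\{3,4\}$:
\begin{gather}
K_1(\mrk_1\lor\cdots\lor\mrk_4)\land\hK_1\mrk_1\land\cdots\land\hK_1\mrk_4,\label{t1}\\
[k]\langle\bar k\rangle[3][4]K_1e_k\ \land\ [l]\langle\bar l\rangle[1][2]K_1e_l,\label{t2}\\
[k][l]\bigvee_{\tau\in T}[\bar k][\bar l]K_1q_{\tau,k,l},\label{t3}\\
[1][2][3][4]K_1\ok.\label{t4}
\end{gather}
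The formula $\theta_\T$ has depth 14 and mentions only agents 1 and 2.

\begin{lemma}\label{lem:sound}
If $\theta_\T$ is satisfiable in an HMS frame, then $\T$ has a tiling of $\Nat^2$. If the frame has finitely many spaces, then $\T$ has a periodic tiling.
\end{lemma}

\begin{proof}
By Proposition~\ref{pro:normal}(b), we may assume that $\theta_\T$ holds at a state $(w,\alpha)$ of a labeled product frame $W\times\Delta$ with the same lattice. Write $a_i(v)$ for $a(c_i(v))$, and let $C=c_1(w)$. For finite $Y\subseteq C$, put
\[ \alpha_Y=\alpha\land a_1(w)\land\bigwedge_{y\in Y}a_2(y). \]
Then $\K_1(v,\alpha_Y)=C\times\{\alpha_Y\}$ for every $v\in C$. Call a formula \emph{subjective} if it is a Boolean combination of formulas that begin with $K_1$. The truth of a subjective formula $\psi$ at $(v,\alpha_Y)$ is the same for all $v\in C$, and we write $Y\sat\psi$ if it is true there. In particular, $\emptyset\sat\theta_\T$.

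Let $C_k$ be the set of $v\in C$ such that $\mrk_k$ holds at $(v,\alpha_\emptyset)$. By (\ref{t1}), the sets $C_k$ are nonempty and cover $C$.

\medskip\noindent
\emph{Claim 1. If $v\in C_k$ and $|Y|\le4$, then $\test_k$ holds at $(v,\alpha_Y)$.}

There is a world $u\in c_2(v)$ such that $(K_1K_2)^6b_k$ holds at $(u,\alpha_\emptyset\land a_2(v))$. List $Y\cup\{v\}$ as $v,y_1,\ldots,y_4$, with repetitions if necessary. Consider the following walk in $W$, where $\stackrel{i}{\to}$ is a step within a cell of agent $i$:
\[ u\stackrel1\to u\stackrel2\to v\stackrel1\to y_1\stackrel2\to y_1\stackrel1\to y_2\stackrel2\to y_2\stackrel1\to y_3\stackrel2\to y_3\stackrel1\to y_4\stackrel2\to y_4\stackrel1\to v\stackrel2\to u. \]
It has twelve steps. In the product frame it leads from $(u,\alpha_\emptyset\land a_2(v))$ to $(u,\alpha_Y\land a_2(v)\land a_1(u))$, so $b_k$ holds at the latter state. That state is also reached from $(v,\alpha_Y)$ by the walk $v\stackrel2\to u\stackrel1\to u$. This proves the claim.

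\medskip\noindent
\emph{Claim 2. Let $|Y|\le3$ and let $\psi$ be subjective. If $Y\sat[k]\psi$, then $Y\cup\{v\}\sat\psi$ for all $v\in C_k$. If $Y\sat\langle k\rangle\psi$, then $Y\cup\{v\}\sat\psi$ for some $v\in C_k$.}

For every $v\in C$, the state $(v,\alpha_{Y\cup\{v\}})$ is in $\K_2(v,\alpha_Y)$. It satisfies $\home$, by Claim~1 and the fact that $C_1$ and $C_2$ are nonempty. So $Y\cup\{v\}\sat\psi$ whenever $K_2(\home\rimp\psi)$ holds at $(v,\alpha_Y)$. The first statement now follows from Claim~1. For the second, a witness $v$ for $\langle k\rangle\psi$ fails $\test_l$ at level $\alpha_Y$ for all $l\ne k$. By Claim~1 it lies in no $C_l$ with $l\neq k$, so it lies in $C_k$.

\medskip
Let $k(j)$ be 1 or 2, and $l(m)$ be 3 or 4, according as the argument is even or odd. Choose $x_0\in C_1$ and $y_0\in C_3$. By (\ref{t2}) and Claim~2, we can successively choose $x_{j+1}\in C_{k(j+1)}$ and $y_{m+1}\in C_{l(m+1)}$ with
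\[ \{x_j,x_{j+1}\}\sat[3][4]K_1e_{k(j)}\qquad\text{and}\qquad\{y_m,y_{m+1}\}\sat[1][2]K_1e_{l(m)}. \]
By (\ref{t3}) and Claim~2, we can choose tiles $f(j,m)$ with
\[ \{x_j,y_m\}\sat[k(j+1)][l(m+1)]K_1q_{f(j,m),k(j),l(m)}. \]
Fix $j$ and $m$, and let $Y=\{x_j,x_{j+1},y_m,y_{m+1}\}$. The four listed worlds come from the four sets $C_k$, one from each. The level $\alpha_Y$ does not depend on the order in which they are added. So Claim~2 shows that all of the following hold at $(w,\alpha_Y)$:
\[ e_{k(j)},\quad e_{l(m)},\quad q_{f(j,m),k(j),l(m)},\quad q_{f(j+1,m),k(j+1),l(m)},\quad q_{f(j,m+1),k(j),l(m+1)}. \]
By (\ref{t4}), so does $\ok$. Hence $(f(j,m),f(j+1,m))\in H$ and $(f(j,m),f(j,m+1))\in V$.

Whether $Y\sat\psi$ depends only on $\alpha_Y$. We can therefore make $x_{j+1}$ a function of $(k(j),a_2(x_j))$, make $y_{m+1}$ a function of $(l(m),a_2(y_m))$, and make $f(j,m)$ a function of these two pairs. If $\Delta$ is finite, both sequences of pairs are then eventually periodic, and a translate of $f$ is a periodic tiling.
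\end{proof}

\begin{lemma}\label{lem:complete}
Let $n\geq 2$. If $\T$ has a tiling of $\Nat^2$, then $\theta_\T$ is satisfiable in an HMS frame. If $\T$ has a periodic tiling, the frame can be taken to be finite.
\end{lemma}

\begin{proof}
Let $f$ be the tiling. Let $Z=\Nat$ or, if $f$ has period $m$, let $Z=\Int/2m\Int$ and regard $f$ as defined on $Z^2$. An \emph{element} is a column $\mathrm{col}_j$ or a row $\mathrm{row}_j$, with $j\in Z$. Its sort is given by its kind and the parity of $j$, and its \emph{successor} is the element of the same kind with index $j+1$.

Let $W$ have two worlds, $v_x$ and $u_x$, for each element $x$. The cells of agent 1 are the set $C$ of all the $v_x$, and the singletons $d_x=\{u_x\}$. The cells of agent 2 are the pairs $c_x=\{v_x,u_x\}$. Any other agents have singleton cells. We use the free frame over $W$, which is finite if $Z$ is. Say that $X$ \emph{visits} $x$ if $c_x\in X$. At $(w,X)$, let
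\begin{itemize}
\item $b_k$ be true iff $d_x\in X$ for some $x$ of sort $k$;
\item $e_k$ be true iff $X$ visits some element of sort $k$ and also its successor;
\item $q_{\tau,k,l}$ be true iff $X$ visits some $\mathrm{col}_j$ of sort $k$ and some $\mathrm{row}_{j'}$ of sort $l$ with $f(j,j')=\tau$.
\end{itemize}

Call $X$ \emph{clean} if it contains no $d_x$, and let $X$ be clean. A step of agent 2 followed by a step of agent 1, starting at $v_x$ or $u_x$, can enter $d_x$ but no other $d_y$. So $\test_k$ holds at $(v_x,X)$ iff $x$ has sort $k$, and the same is true at $(u_x,X\cup\{d_x\})$. It follows that $\home$ is true at $(v_x,X)$ and false at $(u_x,X)$. Consequently, at a state $(v,X)$ with $v\in C$ and $X$ clean, $[k]\psi$ holds iff $\psi$ holds at $(v_x,X\cup\{C,c_x\})$ for every $x$ of sort $k$, and $\langle k\rangle\psi$ holds iff this is so for some $x$ of sort $k$. The new set of cells is again clean.

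We check $\theta_\T$ at $(v,\emptyset)$, for any $v\in C$. If $x$ has sort $k$, then $\mrk_k$ holds at $(v_x,\{C\})$: choose the world $u_x$; the next step adds $d_x$, and cells are never removed. This gives (\ref{t1}). For (\ref{t2}), take the successor as the witness. For (\ref{t3}), take the tile given by $f$. In (\ref{t4}), $\ok$ is evaluated where exactly one element of each sort has been visited. There, $e_k$ implies that the element of sort $\bar k$ is the successor of the element of sort $k$, so $\ok$ holds because $f$ is a tiling.
\end{proof}

\section{Proofs of Theorems}

We take Theorem~\ref{thm:logic} first, since Theorem~\ref{thm:explain} depends on it.

\begin{restate}{Theorem~\ref{thm:logic}}
Let $n\ge2$. (a) $\HMS_n$ is r.e.-complete, even when restricted to formulas of depth at most $14$ that mention two agents. (b) $\HMS_n$ is not finitely axiomatizable. (c) The set of formulas valid in all finite HMS frames is co-r.e.-complete.
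\end{restate}

\begin{proof}
(a) By Proposition~\ref{pro:normal}(b), $\HMS_n$ is the set of formulas valid in all product frames. Labeled product frames are the models of a finite two-sorted first-order theory, with equivalence relations on $W$, lattice operations on $\Delta$, functions $a_i:W\to\Delta$ that are constant on the cells of agent $i$, and a relation on $W\times\Delta$ for each observable. The truth of a formula at $(w,\alpha)$ is expressed by a first-order formula, so $\HMS_n$ is r.e. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\neg\theta_\T\in\HMS_n$ iff $\T$ has no tiling of $\Nat^2$. Now apply Fact~\ref{fact:tile}.

(b) Suppose that the finite set $\Gamma$ axiomatizes $\HMS_n$. We claim that $\phi$ is satisfiable in an HMS frame iff it is satisfiable in a belief frame with at most $g(\phi)$ states in which $\Gamma$ is valid. From left to right, use Lemma~\ref{lem:small} and the fact that images preserve validity. From right to left, every member of $\HMS_n$ is valid in such a frame, so $\neg\phi\notin\HMS_n$. The right-hand condition is decidable, which contradicts (a).

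(c) The finite HMS frames can be enumerated, so the set is co-r.e. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it contains $\neg\theta_\T$ iff $\T$ has no periodic tiling.
\end{proof}

\begin{restate}{Theorem~\ref{thm:explain}}
Let $n\ge2$. It is undecidable whether a given state of a given finite belief structure is (a) explainable, or (b) finitely explainable. (c) Some state of some finite belief structure is explainable, but only by frames with infinitely many spaces.
\end{restate}

\begin{proof}
Every state of a structure supplied by Lemma~\ref{lem:small} is explainable, since we can pull the labeling back to $F'$. Thus $\phi$ is satisfiable in an HMS frame iff it holds at an explainable state of one of the finitely many belief structures over its observables that have at most $g(\phi)$ states. The same equivalence holds for finite HMS frames and finitely explainable states. So a decision procedure for (a) or (b) would contradict part (a) or (c) of Theorem~\ref{thm:logic}, respectively.

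For (c), let $\T$ have a tiling but no periodic one. By Lemmas~\ref{lem:complete} and~\ref{lem:small}, $\theta_\T$ holds at an explainable state of a finite belief structure. Any frame that explains this state satisfies $\theta_\T$, so it has infinitely many spaces by Lemma~\ref{lem:sound}.
\end{proof}

\begin{restate}{Theorem~\ref{thm:schematic}}
If $n\ge2$, the set of schematically valid formulas is co-r.e.-hard, and so is not recursively enumerable.
\end{restate}

\begin{proof}
Obtain $\eta_\T$ from $\neg\theta_\T$ by replacing each observable $q$ by $(p_q=1)$, where the $p_q$ are distinct primitive propositions. Consider an instance of $\eta_\T$, in which $\psi_q$ is substituted for $p_q$. Its value in an HMS structure is the two-valued truth value of $\neg\theta_\T$ under the labeling that makes $q$ true where $\psi_q$ has value 1. By Fact~\ref{fact:tile}, it suffices to show that $\eta_\T$ is schematically valid iff $\T$ has no periodic tiling.

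Suppose that some instance does not have value 1 at a state $s$. Let $\Phi_0$ be the finite set of primitive propositions in the instance. The map $t\mapsto t|\Phi_0$ preserves the values of the members of $\Phi_0$, and is a morphism by Proposition~\ref{pro:normal}(a). By induction, it preserves the values of all formulas over $\Phi_0$. So the instance fails at $s|\Phi_0$. The spaces $S_\Psi$ with $\Psi\subseteq\Phi_0$ form an HMS frame with finitely many spaces, and $\theta_\T$ is satisfiable in it. By Lemma~\ref{lem:sound}, $\T$ has a periodic tiling.

Conversely, suppose that $\T$ has a periodic tiling. The proof of Lemma~\ref{lem:complete} gives a labeled free frame over a finite set $W$ in which $\theta_\T$ holds at some state. Choose distinct primitive propositions $p_w$ and $p_c$ for the worlds $w$ and cells $c$. Form the product frame $W\times2^\Phi$ with $a(c)=\Phi-\{p_c\}$. Where $p_w$ is defined, let it have value 1 iff the world is $w$. Let all other primitive propositions have value 1 wherever they are defined. This is an HMS structure.

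The map $(w,X)\mapsto(w,\Phi-\{p_c:c\in X\})$ is an injective morphism from the free frame into this structure. Within its range, the image of $(w,X)$ is the only state at which the two-valued formula
\[ (p_w=1)\land\bigwedge_{c\in X}(p_c=\tfrac12)\land\bigwedge_{c\notin X}(p_c=1) \]
has value 1. Let $\psi_q$ be the disjunction of these formulas over the states $(w,X)$ at which $q$ is true, or $\neg\top$ if there are none. The resulting instance of $\eta_\T$ is not strongly valid.
\end{proof}

\begin{restate}{Theorem~\ref{thm:game}}
It is undecidable whether a given action of a given finite two-player game is playable. It is also undecidable whether it is playable with a common prior. In neither case is the number of spaces needed to play a playable action bounded by a computable function of the game.
\end{restate}

\begin{proof}
\emph{The tiling problem.} Given a tile system and four sets of tiles, it is undecidable whether some rectangle has a tiling whose left, right, bottom, and top sides use only tiles from the respective sets. This is the emptiness problem for domino systems \citep{GR}.

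We use a variant with conditions only at three corners. Given a tile system $(T,H,V)$ and sets $O,F_1,F_2\subseteq T$, call a tiling $f$ of a rectangle $\{0,\ldots,p\}\times\{0,\ldots,q\}$ a \emph{solution} if $f(0,0)\in O$, $f(p,0)\in F_1$, and $f(0,q)\in F_2$. The existence of a solution is also undecidable. To see this, let each tile of the original problem carry any subset of four flags, one for each side, where a flag is allowed only on tiles from the corresponding set. Require vertical neighbors to agree on the left and right flags, and horizontal neighbors to agree on the bottom and top flags. Let $O$ consist of the tiles with the left and bottom flags, $F_1$ of those with the right flag, and $F_2$ of those with the top flag.

\medskip\noindent
\emph{The game.} A \emph{color} is a pair $(\tau,z)$, where $\tau\in T$ and $z\in(\Int/3\Int)^2$ is a \emph{counter}. Let $\epsilon_1=(1,0)$ and $\epsilon_2=(0,1)$. Write $(\tau,z)\to_1(\tau',z')$ if $z'=z+\epsilon_1$ and $(\tau,\tau')\in H$, and write $(\tau,z)\to_2(\tau',z')$ if $z'=z+\epsilon_2$ and $(\tau,\tau')\in V$. Write $\chi\leadsto\chi'$ if $\chi=\chi'$, $\chi\to_1\chi'$, or $\chi\to_2\chi'$. By considering counters, we see that $\chi\leadsto\chi'$ and $\chi'\leadsto\chi$ together imply $\chi=\chi'$.

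A \emph{message} is either the symbol $*$ or a pair $(\chi,D)$, where $\chi$ is a color and $D\subseteq\{1,2\}$. Let $\V$ be the finite set of distributions on messages that take values in $\{0,\frac12,1\}$. A triple $(\chi,D,\nu)$ with $\nu\in\V$ is \emph{legal} if
\begin{itemize}
\item[(G1)] every message in the support of $\nu$ has the form $(\chi',D')$ with $\chi\leadsto\chi'$; and
\item[(G2)] for each $d\in D$ such that the tile of $\chi$ is not in $F_d$, the support of $\nu$ contains a message $(\chi',D')$ with $\chi\to_d\chi'$ and $d\in D'$.
\end{itemize}
Both players have the same actions. They are the legal triples, and a \emph{bet} $b_{\nu,x}$ for each $\nu\in\V$ and message $x$. The triple $(\chi,D,\nu)$ \emph{sends} the message $(\chi,D)$, and bets send $*$. Payoffs are based on the quadratic scoring rule \citep{Bri}. Against an action that sends $y$,
\[
\begin{array}{ll}
(\chi,D,\nu)\text{ earns}&2\nu(y)-\|\nu\|^2,\\[2pt]
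b_{\nu,x}\text{ earns}&2\nu(y)-\|\nu\|^2+\frac12\bigl(\mathbf 1_{y=x}-\nu(x)\bigr),
\end{array}
\]
where $\|\cdot\|$ is the Euclidean norm.

Suppose that the opponent's message has distribution $\mu$. The expected payoffs are then $\|\mu\|^2-\|\mu-\nu\|^2$, and the same quantity plus $\frac12(\mu(x)-\nu(x))$, respectively. If $\mu\ne\nu$, then $\mu(x)>\nu(x)$ for some $x$, so $b_{\nu,x}$ does strictly better than $(\chi,D,\nu)$. If $\mu=\nu$, then $(\chi,D,\nu)$ earns $\|\mu\|^2$, and no action earns more. Indeed, for $\nu'\in\V$ the number $\delta=\mu(x)-\nu'(x)$ is a multiple of $\frac12$, so $\|\mu-\nu'\|^2\ge\delta^2\ge\delta/2$. Hence
\begin{equation}\label{br}
\text{a legal triple $(\chi,D,\nu)$ is a best response iff $\mu=\nu$.}
\end{equation}

A \emph{start action} is a legal triple $((\tau,(0,0)),\{1,2\},\nu)$ with $\tau\in O$. We prove two statements.
\begin{itemize}
\item[(i)] If there is a solution, then some start action of player 1 is playable with a common prior.
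\item[(ii)] If a start action is playable in a frame with $r$ spaces, then there is a solution with $p,q<r$.
\end{itemize}
These imply the theorem. There are finitely many start actions, so either decision procedure would decide whether there is a solution. So would a computable bound on $r$.

In a product frame, call $(c,\alpha)$ a \emph{view} if $c$ is a cell and $\alpha\preceq a(c)$. Views correspond to the sets $\K_i(w,\alpha)=c\times\{\alpha\}$ that a player may consider possible. Call two cells \emph{adjacent} if they belong to different players and intersect. The view $(c,\alpha)$ \emph{sees} the views $(c',\alpha\land a(c'))$ with $c'$ adjacent to $c$. These are the views that the other player has at the states of $c\times\{\alpha\}$. Note that two views with adjacent cells and the same level see each other.

\medskip\noindent
\emph{Proof of (i).} Let $f$ be a solution. Let $W=\{w_j:-q-1\le j\le p\}$. For $-q-1\le j\le p+1$, let $c_j=\{w_{j-1},w_j\}\cap W$ be a cell of player 1 if $j$ is even, and of player 2 if $j$ is odd. Let $\Delta=\{0,\ldots,p\}\times\{0,\ldots,q\}$, ordered so that the meet is the coordinatewise maximum. For $j\ge0$, put
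\[ a(c_j)=(\min(j,p),0)\qquad\text{and}\qquad a(c_{-j})=(0,\min(j,q)), \]
whenever these cells exist. On $W\times\Delta$, let all beliefs be uniform. This is a belief system, and the uniform distributions on the spaces form a common prior.

Give the view $(c_j,(x,y))$ the color $\chi=(f(x,y),(x,y)\bmod3)$. Let its set $D$ contain 1 iff $j=x$ and $y=0$, and contain 2 iff $j=-y$ and $x=0$. Let $\nu$ be its belief about the pair $(\chi',D')$ of the opponent's view. Cells have at most two worlds, so $\nu\in\V$.

We check that $(\chi,D,\nu)$ is legal. The levels of adjacent cells differ by at most 1, in at most one coordinate. So a view of level $(x,y)$ sees only views of level $(x,y)$, $(x+1,y)$, or $(x,y+1)$, and (G1) holds because $f$ is a tiling. If $1\in D$ and $f(x,0)\notin F_1$, then $x<p$, and the view sees $(c_{x+1},(x+1,0))$, as (G2) requires. The case $d=2$ is symmetric.

Let each view play its triple. By (\ref{br}) this is an equilibrium, and $(c_0,(0,0))$ plays a start action.

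\medskip\noindent
\emph{Proof of (ii).} Take an equilibrium on a finite HMS frame in which a start action is played. Let $h$ be a morphism onto it from a product frame $W\times\Delta$ with the same lattice. Then $\sigma_i(h(w,\alpha))$ depends only on $h(\K_i(w,\alpha))$, so each view plays a well-defined action. The support of a belief is the whole set of states considered possible. So, by (\ref{br}), if a view plays a legal triple $(\chi,D,\nu)$, then the support of $\nu$ is exactly the set of messages sent by the views that it sees.

Let $(c_0,\alpha_0)$ be a view that plays a start action. Call a view \emph{reachable} if it can be reached from this one by repeated seeing. By (G1), every reachable view plays a legal triple, and so has a color. If one reachable view sees another, their colors are related by $\leadsto$. In particular, two reachable views that see each other have the same color.

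By (G2) with $d=1$, there is a sequence of views $(c_0,\alpha_0),(c_1,\alpha_1),\ldots$, each seeing the next, in which consecutive colors are related by $\to_1$, and which we continue until the tile is in $F_1$. We have $\alpha_{j+1}=\alpha_j\land a(c_{j+1})$. If $\alpha_{j+1}=\alpha_j$, the two views would see each other and have the same color, which is impossible. So the levels strictly decrease, and the sequence ends at some index $p<r$. In the same way, $d=2$ gives a sequence $(c'_0,\beta_0),\ldots,(c'_q,\beta_q)$ with $(c'_0,\beta_0)=(c_0,\alpha_0)$ and $q<r$. Its consecutive colors are related by $\to_2$, and its last tile is in $F_2$.

For $j\le p$ and $m\le q$, let $\gamma_{j,m}=\alpha_j\land\beta_m$. Consider the views at level $\gamma_{j,m}$ of the cells
\[ c'_m,\ \ldots,\ c'_1,\ c_0,\ c_1,\ \ldots,\ c_j. \]
Consecutive views in this list see each other. Moreover, $(c_j,\gamma_{j,m})$ sees $(c_{j+1},\gamma_{j+1,m})$ if $j<p$, and $(c'_m,\gamma_{j,m})$ sees $(c'_{m+1},\gamma_{j,m+1})$ if $m<q$. By induction on $j+m$, all these views are reachable. Hence the views in the list for $(j,m)$ have a common color $\chi(j,m)$, and
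\[ \chi(j,m)\leadsto\chi(j+1,m),\qquad\chi(j,m)\leadsto\chi(j,m+1). \]

We claim that the counter of $\chi(j,m)$ is $(j,m)\bmod3$. If $j=0$ or $m=0$, this holds by the choice of the two sequences. Suppose that it holds at $(j+1,m)$ and $(j,m+1)$. Then the counter of $\chi(j+1,m+1)$, minus $(j,m)$, lies in
\[ \{\epsilon_1,\,2\epsilon_1,\,\epsilon_1+\epsilon_2\}\cap\{\epsilon_2,\,2\epsilon_2,\,\epsilon_1+\epsilon_2\}=\{\epsilon_1+\epsilon_2\}, \]
which proves the claim. It follows that $\chi(j,m)\to_1\chi(j+1,m)$ and $\chi(j,m)\to_2\chi(j,m+1)$. The tiles of the colors $\chi(j,m)$ therefore form a tiling, and its three corners lie in $O$, $F_1$, and $F_2$. This is the required solution.
\end{proof}

\end{document}
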